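# A short proof of the spectral-radius criterion for best-response convergence on parallel links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider round-robin best responses in a splittable routing game over parallel links. The latencies are strictly increasing, convex, twice continuously differentiable and unbounded near capacity. The main theorem of Brun, Prabhu and Seregina states that these dynamics converge to the Nash equilibrium if certain Jacobian matrices have joint spectral radius below one. We give a short, self-contained proof by following a line segment through the dynamics, so that only functions of one variable are differentiated. We also prove geometric convergence directly in their two unconditional cases: two players, and any number of players with affine latencies and no capacities. An independent appendix shows that the spectral condition, which they conjectured always holds, can fail with three links and many players.

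**Keywords:** best-response dynamics, routing games, Nash equilibrium, joint spectral radius

## 1. INTRODUCTION

When the users of a network choose their own routes, the usual prediction is a Nash equilibrium. This prediction is more convincing if a simple adjustment process leads to it. We study such a process in the model of Orda, Rom and Shimkin [11]: finitely many players split their traffic over parallel links with increasing convex latencies, and take turns re-optimizing.

Orda *et al.* proved convergence for two players on two links. Altman *et al.* [1] allowed any number of players on two links with linear latencies. Mertzios [10] treated two players on any number of links, by comparing the amounts of flow moved in successive steps. Ghosh [4, Section 7.1] recently used a related two-player estimate for continuous-time dynamics. With affine latencies the game has a convex potential, which gives convergence for any number of players; see Jacquot *et al.* [6].

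For general latencies and any number of players, Brun, Prabhu and Seregina [3] reduced convergence to a bound on a joint spectral radius. This is their main result, Theorem 4, and theirs is the only proof of it that we know. It establishes Lipschitz continuity, invokes Rademacher's theorem, and studies marginally used links and locally stable supports to locate points of differentiability. It then computes the Jacobians at those points and applies a stability theorem of Mak *et al.* [9]. Several of these steps are proved in a separate technical report.

**Contributions:** We prove this conditional theorem, under the assumptions of [3], from two short lemmas. Join the initial profile to the equilibrium by a segment, and apply the dynamics to the whole segment. It remains a Lipschitz path, and each round multiplies its velocity by one of the matrices of [3]. Under the spectral condition its length therefore tends to zero.

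The gain comes from working with one variable. A nonnegative function has derivative zero at any interior zero where it is differentiable, so links that enter or leave a player's support need no analysis. The proof uses no differentiability of the best-response map and no stability theorem.

The matrices, and the implicit differentiation that produces them, are from [3]. The comparison of multipliers in Lemma 1 goes back to the uniqueness proof in [11] and is close to the estimates in [10, 4]. Following the length of a path is standard in contraction analysis [7]. A chain rule along paths is the defining property of the conservative Jacobians of Bolte and Pauwels [2]. Our contribution is to combine these ideas so that the other steps of [3] become unnecessary.

Section 2 describes the game and Section 3 proves the lemmas. Section 4 proves the main theorem. To cover every convergence theorem of [3], it also treats two players and affine latencies, using short forms of the known comparison and potential arguments. Appendix A, on which nothing else depends, gives games that violate the spectral condition.

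## 2. PROBLEM STATEMENT

### 2.1 Notations

We write $\|\cdot\|$ for the 1-norm and for the matrix norm it induces. A vector is *balanced* if its entries sum to zero. Its norm is then twice the sum of its positive entries. Hence, for balanced $v,z$ and $q>0$,

$$v_j\le qz_j\ \text{ whenever } v_j>0\quad\Longrightarrow\quad \|v\|\le q\|z\|. \tag{1}$$

The joint spectral radius of a set $\mathcal M$ of matrices is

$$\hat\rho(\mathcal M)=\limsup_{n\to\infty}\ \sup_{A_i\in\mathcal M}\|A_n\cdots A_1\|^{1/n}.$$

We use Lebesgue's theorem that a Lipschitz function on $[0,1]$ is differentiable almost everywhere and that its increments are the integrals of its derivative.

### 2.2 Non-cooperative routing game

There are $K$ players and $S$ links. Player $u$ has demand $\lambda_u>0$, link $j$ has capacity $r_j\in(0,\infty]$, and $\Lambda=\sum_u\lambda_u<\sum_jr_j$. A profile $x=(x_1,\dots,x_K)$ consists of vectors $x_u\in\mathbb R_+^S$ with $\sum_jx_{u,j}=\lambda_u$, whose load $y=\sum_ux_u$ satisfies $y_j<r_j$ for all $j$. The set $\mathcal X$ of profiles is convex. Player $u$ pays

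$$T_u(x)=\sum_jx_{u,j}\,\ell_j(y_j).$$

The following assumption is in force throughout.

**Assumption 1.** *Each latency $\ell_j:[0,r_j)\to[0,\infty)$ is strictly increasing, convex and twice continuously differentiable, and tends to infinity at $r_j$.*

This covers the latencies $\ell_j(y)=\pi_j\phi(y/r_j)$ of [3]. With $r_j=\infty$ it also covers the model without capacities in [3, Appendix A]. It implies $\ell_j'(y)>0$ for $y>0$, but allows $\ell_j'(0)=0$.

### 2.3 Nash equilibrium

A profile is a Nash equilibrium if no player can lower her cost by changing only her own flow. Under Assumption 1 there is exactly one such profile $x^*$ [11]. We write $y^*$ for its load. Our convergence proofs use only its existence.

### 2.4 Best-response dynamics

At a profile $x$, player $u$ faces the background load $w=\sum_{v\ne u}x_v$. Her cost is strictly convex in her own flow and blows up at capacity, so she has a unique best response $p$. If she sends $s$ on link $j$ and its total load is $y$, her marginal cost there is

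$$g_j(s,y)=\ell_j(y)+s\,\ell_j'(y).$$

This function is continuously differentiable and increasing in $y$. It is strictly increasing in $s$ when $y>0$. The best response is characterized by the existence of a multiplier $\mu$ such that

$$g_j(p_j,w_j+p_j)\ge\mu\ \text{ for all } j,\quad\text{with equality if } p_j>0. \tag{2}$$

Let $R_u:\mathcal X\to\mathcal X$ replace $x_u$ by $p$. One round of play is the map $F=R_K\circ\dots\circ R_1$, which fixes $x^*$.

## 3. THE PATH APPROACH

We first show that a best response takes Lipschitz paths to Lipschitz paths, and then compute its effect on their velocity.

### 3.1 Properties of the best-response function

**Lemma 1.** *Let $p,\tilde p$ be a player's best responses at two profiles, with background loads $w,\tilde w$. Then $\|p-\tilde p\|\le\|w-\tilde w\|$.*

*Proof.* Put $y=w+p$ and $\tilde y=\tilde w+\tilde p$, and label the profiles so that $\mu\le\tilde\mu$. Consider a link with $p_j>\tilde p_j$. Then $y_j\ge p_j>0$, and (2) gives

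$$g_j(\tilde p_j,y_j)<g_j(p_j,y_j)=\mu\le\tilde\mu\le g_j(\tilde p_j,\tilde y_j). \tag{3}$$

Hence $y_j<\tilde y_j$, that is, $p_j-\tilde p_j<\tilde w_j-w_j$. Apply (1) to the balanced vectors $p-\tilde p$ and $\tilde w-w$. □

### 3.2 The Jacobian matrices along a path

Fix $x$ and $u$. Let $p$ be the best response, $y=w+p$ the resulting load, and $A=\{j:p_j>0\}$. For $j\in A$ put

$$\alpha_j=2\ell_j'(y_j)+p_j\ell_j''(y_j)>0,\qquad
\theta_j=\frac{\ell_j'(y_j)+p_j\ell_j''(y_j)}{\alpha_j},\qquad
\gamma_j=\frac{1/\alpha_j}{\sum_{k\in A}1/\alpha_k}.$$

For $j\notin A$ put $\theta_j=\gamma_j=0$. With $\Theta=\operatorname{diag}(\theta)$, define

$$M_u(x)=\gamma\theta^{T}-\Theta.$$

Let $J_u(x)$ be the matrix that acts on $(d_1,\dots,d_K)\in(\mathbb R^S)^K$ by replacing $d_u$ with $M_u(x)\sum_{v\ne u}d_v$ and keeping the other blocks. The matrix of a round is

$$J(x)=J_K(R_{K-1}\cdots R_1x)\cdots J_2(R_1x)\,J_1(x),$$

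and we set $\mathcal J=\{J(x):x\in\mathcal X\}$.

**Remark 1.** These matrices have the form given in [3, Theorem 3 and Corollary 2]. There $M_u$ is written $\Psi(\Gamma B-I)\Theta$, where $\Gamma B\Theta=\gamma\theta^T$ and $\Psi$ deletes the rows outside $A$, which already vanish here. The value $\theta_j=0$ outside $A$ is forced by the derivative formula (17) of [3], because extra traffic on an unused link does not change a best response. The bound $\theta_j\ge1/2$ stated there applies only to used links.

**Lemma 2.** *If $\xi:[0,1]\to\mathcal X$ is Lipschitz, then so is $R_u\circ\xi$, and its derivative is $J_u(\xi(t))\,\dot\xi(t)$ for almost every $t$.*

*Proof.* Let $w(t)$ and $p(t)$ be the background load and best response at $\xi(t)$. By Lemma 1, $p$ is Lipschitz. So $\xi$ and $p$ are both differentiable at almost every $t\in(0,1)$. Fix such a $t$, and let $A$ be the support of $p(t)$.

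If $j\notin A$, the nonnegative function $p_j$ has a minimum at $t$, so $\dot p_j=0$.

The links in $A$ remain used near $t$. By (2), their marginal costs $g_j(p_j,w_j+p_j)$ coincide near $t$, and so have a common derivative $\nu$ at $t$:

$$\alpha_j(\dot p_j+\theta_j\dot w_j)=\nu\qquad(j\in A). \tag{4}$$

Thus $\dot p+\Theta\dot w$ is a multiple of $\gamma$. Since $\sum_j\dot p_j=0$ and $\sum_j\gamma_j=1$, the factor is $\theta^T\dot w$. Hence $\dot p=M_u\dot w$. The other blocks are unchanged. □

## 4. CONVERGENCE OF BEST-RESPONSE DYNAMICS

For given $K$ and $S$, Conjecture 1 of [3] asserts that the round matrices of the above form have joint spectral radius below one. Theorem 4 of [3] deduces convergence from it. We need the bound only for the matrices that arise in the game being played, so the following statement contains that theorem.

**Theorem 1.** *Under Assumption 1, suppose that $\hat\rho(\mathcal J)<1$. Then the sequential best-response dynamics converge to $x^*$ from every initial profile. More precisely, for each $c\in(\hat\rho(\mathcal J),1)$ there is $n_0$ such that*

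$$\|F^n(x)-x^*\|\le c^n\|x-x^*\|\qquad(x\in\mathcal X,\ n\ge n_0).$$

*Proof.* Choose $n_0$ so that every product of $n\ge n_0$ members of $\mathcal J$ has norm at most $c^n$. The path

$$\xi_n(t)=F^n\big(x^*+t(x-x^*)\big),\qquad 0\le t\le1,$$

joins $x^*$ to $F^n(x)$. By $nK$ applications of Lemma 2, it is Lipschitz and, for almost every $t$,

$$\dot\xi_n(t)=J(\xi_{n-1}(t))\cdots J(\xi_0(t))\,(x-x^*).$$

Therefore $\|F^n(x)-x^*\|\le\int_0^1\|\dot\xi_n(t)\|\,dt\le c^n\|x-x^*\|$. □

This completes the proof of the main theorem. The next two results recover Theorems 6 and 7 of [3], with geometric rates. Their proofs do not pass through the spectral condition.

### 4.1 Two-player routing game

When one of the two profiles in Lemma 1 is the equilibrium, the constant 1 can be lowered.

**Theorem 2.** *Under Assumption 1, let $K=2$. There is $q\in(0,1)$ such that $\|F^n(x)-x^*\|\le2q^{2n-1}\|x-x^*\|$ for all $x\in\mathcal X$ and $n\ge1$.*

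*Proof.* Choose $\varepsilon>0$ with $y_j^*+\varepsilon<r_j$ for all $j$. Let $L$ bound every $\partial g_j/\partial y$ on $[0,\Lambda]\times[0,y_j^*+\varepsilon]$. Put

$$m=\min\{\ell_j'(y_j^*):y_j^*>0\}>0,\qquad C=\max(L/m,\ \Lambda/\varepsilon),\qquad q=\frac{C}{1+C}.$$

In the proof of Lemma 1, let one of the two profiles be $x^*$, and consider a link with $p_j>\tilde p_j$. One of the positive loads $y_j<\tilde y_j$ equals $y_j^*$, so $\ell_j'(\tilde y_j)\ge m$. By (3),

$$m(p_j-\tilde p_j)\le g_j(p_j,\tilde y_j)-g_j(\tilde p_j,\tilde y_j)\le g_j(p_j,\tilde y_j)-g_j(p_j,y_j).$$

If $\tilde y_j-y_j\le\varepsilon$, this gives $p_j-\tilde p_j\le C(\tilde y_j-y_j)$. Otherwise the same bound follows from $p_j\le\Lambda$. Substituting $\tilde y_j-y_j=(\tilde w_j-w_j)-(p_j-\tilde p_j)$ yields $p_j-\tilde p_j\le q(\tilde w_j-w_j)$. By (1), $\|p-\tilde p\|\le q\|w-\tilde w\|$.

With two players, the background load is the opponent's flow. So each move leaves the mover at most $q$ times as far from her equilibrium flow as the opponent is from his. After $n$ rounds the two distances are at most $q^{2n-1}\|x_2-x_2^*\|$ and $q^{2n}\|x_2-x_2^*\|$. □

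### 4.2 K-player games with affine latencies

Here we use the known potential [6, Appendix D] and a standard descent estimate of the kind found in [8].

**Theorem 3.** *Let $r_j=\infty$ and $\ell_j(y)=a_jy+b_j$, with $a_j>0$ and $b_j\ge0$. For all $K$ and $S$ and every $x\in\mathcal X$, the sequence $F^n(x)$ converges geometrically to $x^*$.*

*Proof.* Use the inner product $\langle v,z\rangle=\sum_ja_jv_jz_j$, with norm $|\cdot|$, and define

$$V(x)=\tfrac12|y|^2+\tfrac12\sum_u|x_u|^2+\sum_jb_jy_j-V_0,$$

where the constant $V_0$ makes $V(x^*)=0$. The difference $V-T_u$ does not depend on $x_u$, so each best response minimizes $V$ in its own block. Expanding $V$ at $x^*$ and using the first-order conditions gives $V(x)\ge\frac12\sum_u|x_u-x_u^*|^2$.

Put $x^+=F(x)$, $\delta=x^+-x$ and $e=x^+-x^*$. In block $u$ the quadratic part of $V$ is $|x_u|^2$, so the move of player $u$ lowers $V$ by at least $|\delta_u|^2$. The later moves in the round add $h_u=\sum_{v>u}\delta_v$ to the gradient $\nabla_uV$. Her optimality condition therefore reads $\langle\nabla_uV(x^+)-h_u,e_u\rangle\le0$. Expanding $V$ at $x^+$ and evaluating at $x^*$ gives

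$$V(x^+)\le\sum_u\Big(\langle h_u,e_u\rangle-\tfrac12|e_u|^2\Big)\le\tfrac12\sum_u|h_u|^2\le K^2\sum_u|\delta_u|^2\le K^2\big(V(x)-V(x^+)\big).$$

Hence $V(F(x))\le\frac{K^2}{1+K^2}V(x)$. □

## APPENDIX

## A. THE SPECTRAL CONDITION CAN FAIL

For continuous-time dynamics on parallel links, Ghosh [4] gives examples of non-convergence with player-specific latencies. Harks [5] proves local stability of interior rest points of regularized Frank–Wolfe dynamics on such networks. The example below concerns round-robin play, with latencies shared by all players and an equilibrium on the boundary.

**Proposition 1.** *For every sufficiently large $N$ there is a game with $K=2N$ players and three links, with latencies $\pi_j\phi(y/r_j)$ satisfying Assumption 1, in which $J(x^*)$ has an eigenvalue of modulus greater than one. In particular $\hat\rho(\mathcal J)>1$.*

*Proof.* **The game.** Odd players have demand 3 and flow $(2,1,0)$. Even players have demand 8 and flow $(4,3,1)$. The load is $(6N,4N,N)$. We arrange that, at this load,

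$$(\ell_j)=(1,2,4),\qquad(\ell_j')=(1,1,1),\qquad(\ell_j'')=(5,7,35). \tag{5}$$

The marginal costs are then $(3,3,4)$ for odd players and $(5,5,5)$ for even players. By (2), this profile is $x^*$.

To obtain (5), take $r=(6N+1,4N+2,N+4)$ and $(\pi_jr_j)=(1,4,16)$. The function $\phi_0(\rho)=1/(1-\rho)$ gives the required values and slopes, with second derivatives $(2,1,\frac12)$. The three utilizations $\rho_j=y_j^*/r_j$ are distinct. Choose smooth functions $\zeta_j\ge0$ with disjoint compact supports in $(0,1)$, equal to 1 near $\rho_j$, and set

$$\phi(\rho)=\phi_0(\rho)+\sum_j\kappa_j\zeta_j(\rho)\,h(\rho-\rho_j),\qquad h(t)=\varepsilon\big(\sqrt{\varepsilon^2+t^2}-\varepsilon\big).$$

Since $h(0)=h'(0)=0$ and $h''(0)=1$, suitable constants $\kappa_j>0$, independent of $\varepsilon$, give (5). On $[-1,1]$ we have $0\le h\le\varepsilon$, $|h'|\le\varepsilon$ and $h''\ge0$. So $\phi$ is positive, strictly increasing and convex for small $\varepsilon>0$.

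**The linear equations.** Let $H_u$ act on balanced vectors $D$ as follows: multiply $D_j$ by $1+x^*_{u,j}\ell_j''$, then project orthogonally onto the balanced vectors supported on the links of player $u$. If $d=-H_u(d+z)$, then $d$ is balanced, vanishes off these links, and satisfies (4) with $(\dot p,\dot w)=(d,z)$. As in Lemma 2,

$$d=-H_u(d+z)\quad\Longrightarrow\quad d=M_u(x^*)z. \tag{6}$$

The factors are $(11,8,1)$ for odd players and $(21,22,36)$ for even players. In the basis $(1,-1,0)$, $(1,1,-2)$,

$$H_1=\begin{pmatrix}19/2&3/2\\0&0\end{pmatrix},\qquad H_2=\begin{pmatrix}43/2&-1/2\\-1/6&187/6\end{pmatrix}.$$

Their sum has eigenvalues $\eta$ and $\bar\eta$, where $\eta=(373+i\sqrt{23})/12$.

**An eigenvector.** Let $Q(s)=(I+sH_1)(I+sH_2)$. As $N\to\infty$,

$$\det\big(Q(\tau/N)^N-(1-\tau/N)I\big)\longrightarrow\det\big(e^{\tau(H_1+H_2)}-I\big)$$

locally uniformly in $\tau\in\mathbb C$. The limit is not identically zero, and it vanishes at $\tau_0=2\pi i/\eta$, which has positive real part. By Hurwitz's theorem, the left side has zeros $\tau_N\to\tau_0$. For large $N$, the number $s=\tau_N/N$ therefore satisfies $s\ne0$ and $|1-s|<1$.

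Choose a complex balanced vector $D_K\ne0$ with $Q(s)^ND_K=(1-s)D_K$. For $u=K,\dots,1$, put $d_u=-H_uD_u$ and $D_{u-1}=D_u-sd_u$. Then $D_0=(1-s)D_K$, and summing the increments gives $\sum_ud_u=D_K\ne0$. The vector

$$d^{(u)}=\big(d_1,\dots,d_u,(1-s)d_{u+1},\dots,(1-s)d_K\big)$$

has block sum $D_u$. By (6), $J_u(x^*)d^{(u-1)}=d^{(u)}$. Hence $(1-s)J(x^*)d^{(K)}=d^{(K)}\ne0$, so $s\neq1$ and $1/(1-s)$ is the required eigenvalue. □

Since the unused link has marginal cost $4>3$, the supports of all best responses are constant near $x^*$. So $J$ is continuous there, and by Lemma 2 the matrix $J(x^*)$ is the derivative of $F$ at $x^*$. Conjecture 1 of [3] thus fails for these $K$ and $S$, already for one actual Jacobian. This shows that the equilibrium is linearly unstable; we do not claim to exhibit a trajectory that fails to converge.
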